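\documentclass[11pt,twoside]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\newcommand{\B}{\mathbf{B}}

\begin{document}

\title[Path Independence in PCA for Trees]{A Short Proof of Path Independence in Principal Component Analysis for Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The principal components of a sample of rooted labeled trees can be computed forward, by repeatedly adding the most informative tree-line, or backward, by repeatedly discarding the least informative one. Alfaro, Ayd{\i}n, Bullitt, Ladha and Valencia showed that the two procedures list the same tree-lines in opposite orders. We give a proof of this theorem that consists of one choice of a path and one line of inequalities. It covers every starting tree and every tie-breaking order, and it needs no auxiliary results.
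\end{abstract}

\maketitle

\section{Introduction}

\emph{Principal component analysis} (PCA) summarizes a data set by a nested sequence of subspaces. The sequence can be built from the smallest subspace up (\emph{forward PCA}) or from the whole space down (\emph{backward PCA}). In Euclidean space both constructions are governed by the eigenvectors of the covariance matrix, and so they agree. This agreement is called \emph{path independence}. For other kinds of data the two constructions may differ; see Marron et al.\ (2010) for a discussion.

For data that are trees, Wang and Marron (2007) introduced tree-lines to play the role of one-dimensional subspaces. Ayd{\i}n et al.\ (2009) found the forward components of a sample of binary trees by repeatedly selecting a heaviest path. Alfaro et al.\ (2012) carried this over to rooted labeled trees and introduced a backward algorithm. Their main result, Theorem 4.2 of that paper, is that path independence holds for tree-lines. Their proof is by contradiction. It compares two paths below a branching node, separates two cases according to whether that node is in the starting tree, and then examines which of several inequalities are strict.

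Closely related results come from conservation biology, where the total weight of a union of root-to-leaf paths is called phylogenetic diversity. Steel (2005) and Pardi and Goldman (2005) proved that greedy selection maximizes it among all sets of leaves of a given size, and Minh et al.\ (2006) gave a pruning algorithm for the same problem. Moulton et al.\ (2007) showed that the maximizing sets form a strong greedoid, a result recently extended by Grinberg and Liber (2026). This theory offers a second route to path independence. One proves an exchange property for pairs of sets of leaves, deduces that both algorithms produce maximizing sets, and perturbs the weights according to the tie-breaking order so that the maximizing set of each size is unique.

Our goal is a direct proof that avoids the case analysis of the first route, as well as the exchange property, global optimality and perturbation of the second. From Alfaro et al.\ (2012) we keep the idea of comparing two paths after canceling their common part, and of using the tie-breaking order when equality holds. What changes is the second path: we take the closest one \emph{among the remaining paths that the forward algorithm selects later}. Choosing a closest element of a set is a familiar device for ultrametrics; see the projections in Grinberg and Petrov (2021). Here it reduces the theorem to the single display \eqref{eqn:main}.

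Sections \ref{forward} and \ref{backward} recall the forward and backward algorithms. Section \ref{equivalence} states the theorem and explains the choice behind its proof. The proofs are collected in the Appendix.

\section{Forward Components in Tree Space}\label{forward}

We work in the setting of Alfaro et al.\ (2012). Trees are finite, rooted and labeled. They share a root, and the label of any other node determines its parent. Thus a tree may be identified with its set of nodes, and it contains the ancestors of each of its nodes. The {\bf distance} between trees is $d(t,t')=|t\setminus t'|+|t'\setminus t|$.

Fix a data set $\mathcal{T}=\{t_1,\dots,t_N\}$, with {\bf support tree} $Supp(\mathcal{T})=t_1\cup\dots\cup t_N$, and a {\bf starting tree} $l_0\subseteq Supp(\mathcal{T})$.

\begin{Definition}
A {\bf tree-line} is a sequence of trees $l_0\subset l_1\subset\dots\subset l_m\subseteq Supp(\mathcal{T})$ in which each step adds one node, and each added node after the first is a child of the previous one. Its {\bf path} is the set of nodes on the way from the root to the last added node.
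\end{Definition}

Let $\mathcal{P}$ be the set of root-to-leaf paths of $Supp(\mathcal{T})$ that are not contained in $l_0$, and let $n=|\mathcal{P}|$. These are the paths of the maximal tree-lines with $m\geq1$. The tree-line with path $p$ consists of the trees $l_0\cup s$, where $s$ is an initial segment of $p$, so we identify a tree-line with its path. Ties are resolved by an arbitrary fixed total order $>$ on $\mathcal{P}$.

\begin{Definition}
The {\bf weight} $w(v)$ of a node $v\in Supp(\mathcal{T})$ is $0$ if $v\in l_0$, and otherwise it is the number of data trees that contain $v$. For a set $X$ of nodes, $w(X)=\sum_{v\in X}w(v)$.
\end{Definition}

\begin{Algorithm}[Forward algorithm]
For $i=1,\dots,n$, put
\[
w_i(X)=w\bigl(X\setminus(p_1^f\cup\dots\cup p_{i-1}^f)\bigr),
\]
and let $p_i^f$ be the path $p\in\mathcal{P}\setminus\{p_1^f,\dots,p_{i-1}^f\}$ that maximizes $w_i(p)$. Among tied paths, take the greatest under $>$.
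\end{Algorithm}

The output would be the same if all tree-lines were allowed to compete at each step. Indeed, an unselected path of $\mathcal{P}$ has positive score $w_i$ because of its leaf, whereas a selected path has score $0$. A tree-line that has positive score and is not maximal gains further weight when it is extended.

The statistical meaning of the weights is as follows. For $A\subseteq\mathcal{P}$, the {\bf union} of the tree-lines in $A$ is the set $S_A$ of all trees $l_0\cup\bigcup_{p\in A}s_p$, where $s_p$ is an initial segment of $p$. The {\bf projection} $P_A(t)$ of a data tree $t$ is the member of $S_A$ closest to $t$. We write
\[
R(A)=\sum_{t\in\mathcal{T}}d(t,P_A(t))
\]
for the variation that $A$ leaves unexplained. The next lemma condenses computations of Ayd{\i}n et al.\ (2009) and Alfaro et al.\ (2012). It serves only to interpret the algorithms, and the proof of their equivalence does not use it.

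\begin{Lemma}\label{lem:residual}
For every $A\subseteq\mathcal{P}$, the projections $P_A(t)$ are unique and
\[
R(A)=R(\emptyset)-w\Bigl(\bigcup_{p\in A}p\Bigr).
\]
\end{Lemma}

Hence $w_i(p)$ is the decrease in $R$ when $p$ is added to $p_1^f,\dots,p_{i-1}^f$. The {\bf $i$-th principal component tree-line} (PC$i$) is defined as the one giving the largest decrease, so it is $p_i^f$.

\begin{Example}\label{exa:forward}
Let $t_1=\{r,a,b,x,y,z\}$, $t_2=\{r,a,b,x,y\}$, $t_3=\{r,a,x\}$ and $l_0=\{r\}$. The support tree is drawn below with its weights. We name each path after its leaf and use the order $x>y>z>b$. The table lists the scores $w_i$, with the selected one boxed.
\[
\begin{tikzpicture}[baseline=(a.base)]
\node (r) at (0,0) {$r:0$};
\node (a) at (-1,-1) {$a:3$};
\node (b) at (1,-1) {$b:2$};
\node (x) at (-2.2,-2) {$x:3$};
\node (y) at (-1,-2) {$y:2$};
\node (z) at (0.2,-2) {$z:1$};
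\draw (r)--(a) (r)--(b) (a)--(x) (a)--(y) (a)--(z);
\end{tikzpicture}
\qquad
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & x & y & z & b\\ \hline
\mathrm{PC}\,1 & \boxed{6} & 5 & 4 & 2\\
\mathrm{PC}\,2 & & \boxed{2} & 1 & 2\\
\mathrm{PC}\,3 & & & 1 & \boxed{2}\\
\mathrm{PC}\,4 & & & \boxed{1} &
\end{array}
\]
\end{Example}

\section{Backward Components in Tree Space}\label{backward}

The backward approach begins with all of $\mathcal{P}$ and discards one path at a time. A path is scored by the nodes that would be lost with it.

\begin{Definition}
For $p\in\B\subseteq\mathcal{P}$, the {\bf backward weight} $w'_{\B}(p)$ is the total weight of the nodes of $p$ that lie on no other path of $\B$.
\end{Definition}

\begin{Algorithm}[Backward algorithm]
Start with $\B=\mathcal{P}$. For $k=n,\dots,1$, let $p_k^b$ be the path $p\in\B$ that minimizes $w'_{\B}(p)$, and remove it from $\B$. Among tied paths, take the least under $>$.
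\end{Algorithm}

By Lemma \ref{lem:residual}, $w'_{\B}(p)$ is the increase in $R$ when $p$ is removed from $\B$. The {\bf $k$-th backward principal component tree-line} (BPC$k$) is defined as the one giving the smallest increase, so it is $p_k^b$.

\begin{Example}
For the data of Example \ref{exa:forward}, the backward weights are as follows. The removed path is boxed.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & x & y & z & b\\ \hline
\mathrm{BPC}\,4 & 3 & 2 & \boxed{1} & 2\\
\mathrm{BPC}\,3 & 3 & 2 & & \boxed{2}\\
\mathrm{BPC}\,2 & 3 & \boxed{2} & & \\
\mathrm{BPC}\,1 & \boxed{6} & & &
\end{array}
\]
\end{Example}

\section{Equivalence of the Forward and Backward Components}\label{equivalence}

The two tables contain different scores, but they assign the same index to each path. This is always the case.

\begin{Theorem}[Alfaro et al.\ (2012)]\label{thm:main}
For every data set, starting tree and tie-breaking order, $p_k^f=p_k^b$ for all $1\leq k\leq n$. That is, the forward and backward algorithms return the same $k$-th tree-line.
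\end{Theorem}

The proof, given in the Appendix, considers the moment when the first $k$ forward paths remain. For each $i<k$ it exhibits a rival that the backward algorithm would rather remove than $p_i^f$. The rival is the path among $p_{i+1}^f,\dots,p_k^f$ that shares the most nodes with $p_i^f$.

The restriction to later paths matters. In the examples above, let $k=3$ and $i=2$, so that $x,y,b$ remain and $p_i^f=y$. The closest remaining path to $y$ is $x$, and this is the rival that the argument of Alfaro et al.\ (2012) would take. But $x$ did not compete with $y$ at forward step $2$, having been selected already, and its backward weight exceeds that of $y$. The path $b$ did compete at that step, and it is removed before $y$.

The proof uses only that the weights are nonnegative and that the initial segments of a path are nested. It therefore applies unchanged to any nonnegative node weights.

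\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:residual}:}

Let $U=\bigcup_{p\in A}p$. Every member of $S_A$ is obtained from $l_0$ by adding nodes of $U\setminus l_0$. Each added node lowers the distance to $t$ by one if it is in $t$, and raises it by one otherwise. The unique best choice is to add exactly the nodes that are in $t$. The resulting tree $l_0\cup(t\cap U)$ belongs to $S_A$, since $t\cap p$ is an initial segment of $p$. Thus
\[
d(t,P_A(t))=d(t,l_0)-|t\cap(U\setminus l_0)|,
\]
and summing over $t\in\mathcal{T}$ gives the formula. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

Write $p_i=p_i^f$. The backward algorithm starts from $\{p_1,\dots,p_n\}$, so it suffices to show that from $\B=\{p_1,\dots,p_k\}$ it removes $p_k$.

Let $i<k$. The sets $p_i\cap p_{i+1},\dots,p_i\cap p_k$ are initial segments of $p_i$, so one of them, say $p_i\cap p_j$, contains all the others. Then
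\begin{equation}\label{eqn:main}
w'_{\B}(p_i)\;=\;w_i(p_i\setminus p_j)\;\geq\;w_i(p_j\setminus p_i)\;\geq\;w'_{\B}(p_j).
\end{equation}
The equality holds because, by the choice of $j$, a node of $p_i$ lies on no other path of $\B$ exactly when it avoids $p_1,\dots,p_{i-1}$ and $p_j$. The first inequality is the forward choice $w_i(p_i)\geq w_i(p_j)$, with $w_i(p_i\cap p_j)$ subtracted from both sides. The second holds because every node counted by $w'_{\B}(p_j)$ avoids $p_1,\dots,p_i$.

If the two ends of \eqref{eqn:main} are equal, then $w_i(p_i)=w_i(p_j)$, so $p_i>p_j$ by the forward tie-breaking rule. Hence, tie or no tie, the backward algorithm prefers removing $p_j$ to removing $p_i$. This excludes every $i<k$, so it removes $p_k$. \qed

\end{document}
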